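\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\muIV}{\mu_{\mathrm{IV}}}
\newcommand{\muB}{\mu_B}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Short Convergence Proof for\\ Instrumental Variable Value Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In offline reinforcement learning, a hidden variable may drive both the logged
action and the next state. Liao et al.\ showed that an instrumental variable
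overcomes this problem when the dynamics are additive. Their algorithm, IV-aided
Value Iteration, fits the dynamics by stochastic gradient descent-ascent, with
mean squared error $O(1/T)$, and then plans in the fitted model. We give a short
proof of their main theorem, with its stepsizes and its dependence on every
parameter. The estimation bound comes from expanding one quadratic potential, in
which the main primal-dual coupling term is evaluated exactly. The planning
bound is one application of Pinsker's inequality. The same proof removes the
realizability assumption and, with a smaller stepsize ratio, improves the
dependence of the sample complexity on the instrument, the features and the
horizon.
\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) works from records of past decisions. The
person who made those decisions often knew something that was never recorded. A
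physician, for example, may choose a dose after looking at the patient.
Regressing the next state on the state and the action then gives a biased model.
An instrumental variable (IV) is a recorded quantity that moves the action, is
independent of the hidden information, and reaches the next state only through
the action.

\citet{liao2024} use such a variable in their IV-aided Value Iteration (IVVI)
algorithm. Their main theorem bounds its estimation and planning errors after
$T$ samples. Most of their proof concerns estimation, which is a stochastic
saddle-point iteration with no strong convexity in the primal variable. They
compare the iterates with auxiliary sequences, derive separate primal and dual
recursions, and tune four parameters until the recursions can be added. This
raises a question.
\begin{center}
\emph{Can IVVI be analyzed as directly as stochastic gradient descent\\
on a strongly convex function?}
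\end{center}
It can, and the argument has two parts. First, we weight the dual error by the
inverse of the stepsize ratio and express the decrease of the potential in the
$L^2$ norm of the instrument. By polarization, this decrease is a sum of three
squares minus one remainder, which two of the squares dominate. A single lemma
(Lemma~\ref{lem:descent}) therefore replaces both recursions and the tuning.
Second, we compare the true and the fitted model on whole trajectories, so the
value function needs no decomposition.

The result is Theorem~\ref{thm:main}. Substituting the stepsizes of
\citet{liao2024} gives their theorem (Corollary~\ref{cor:liao}). Other stepsizes
give a better bound (Remark~\ref{rm:rate}). The complete proofs are in
Appendix~\ref{app:proofs}.

\subsection{Related Work}

\noindent\textbf{The original analysis.}
The proof of \citet{liao2024} is the only earlier proof of their theorem that we
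know. It adapts the auxiliary ``ghost'' iterates of \citet{du2019}, treats
unbounded gradient noise as in \citet{nguyen2018}, and uses the value
decomposition of \citet{cai2020}. We keep the form of their potential, with a
different weight, and the idea of bounding the noise by the current error. We
also keep the closing one-line induction, which is standard
\citep[Theorem~4.7]{bottou2018}.

\medskip\noindent\textbf{Gradient temporal-difference learning.}
The estimation phase has the form of the GTD2 algorithm \citep{sutton2009}. The
closest other result is Proposition~4 of \citet{touati2018}, an $O(1/T)$ bound
for the last iterate without projections. They already weight the squared dual
variable by the inverse stepsize ratio, and their bound has the analogue of our
factor $\muIV^{-2}$. Their proof rests on a spectral analysis of the
saddle-point matrix \citep{du2017,benzi2006}. It assumes a square invertible
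coupling matrix, and a condition number multiplies the initial error, so it does
not give Corollary~\ref{cor:liao}.

\medskip\noindent\textbf{Two-time-scale methods and streaming IV regression.}
Potentials that add a slow error to a fast tracking error come from singular
perturbation theory \citep[Chapter~11]{khalil2002}. \citet{gupta2019} apply them
to linear stochastic approximation with constant stepsizes, and \citet{doan2021}
to continuous-time descent-ascent. The general construction in
\citet{gupta2019} solves two Lyapunov equations, bounds the coupling terms in
absolute value, and then balances the weights. For streaming IV regression,
\citet{chen2024} analyze different algorithms, and \citet{smith2026} obtain an
$O(T^{-1/2})$ stationarity bound for a nonlinear relative of the present
iteration.

\medskip\noindent\textbf{Borrowed tools.}
Polarizing the inner product of a gradient and its estimate is a familiar step
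in optimization; see, for example, \citet{li2021}. Pinsker's inequality is
combined with the chain rule along a trajectory in \citet{auer2002}, and models
are compared through their trajectory laws in \citet{foster2021}. Our
contribution is to show that these tools, with the right weight and norm, reduce
the theorem to the identity~\eqref{eq:squares} and a few lines around it.

\subsection{Notation}
We write $\|\cdot\|_2$ for the Euclidean norm,
$\la M,N\ra=\operatorname{Tr}(MN^\top)$ for the Frobenius inner product, and
$\|\cdot\|_F$ for its norm. The least eigenvalue of a symmetric matrix $M$ is
$\sigma_{\min}(M)$, and $\KL$ is the Kullback--Leibler divergence.

\section{Problem Setup}

We recall the model of \citet{liao2024}. It has states in $\R^{d_x}$, a Borel
action space, a horizon $H$, known rewards $r_h(x,a)\in[0,1]$, and dynamics
\begin{equation}\label{eq:model}
x_{h+1}=F^*(x_h,a_h)+e_h,\qquad e_h\sim\mathcal N(0,\sigma^2I_{d_x}).
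\end{equation}
The function $F^*$ is unknown, $\sigma>0$, and the $e_h$ are independent.

\subsection{Evaluation Setting}
A policy $\pi$ draws $a_h\sim\pi_h(\cdot\mid x_h)$ without access to $e_h$. Its
value is $V_1^\pi(x)=\E_\pi[\sum_{h=1}^Hr_h(x_h,a_h)\mid x_1=x]$. As in the
original model, an optimal policy $\pi^*$ is assumed to exist, with value
$V_1^*$. The loss of $\pi$ is
$\|V_1^*-V_1^\pi\|_\infty=\sup_x\{V_1^*(x)-V_1^\pi(x)\}$.

\subsection{Observation Setting}
Logged actions come from a behavior policy
$a_h\sim\pi_{b,h}(\cdot\mid x_h,z_h,e_h)$, which sees the unrecorded noise $e_h$
and a recorded instrument $z_h$. The instruments are identically distributed,
and $x_1,z_1,\dots,z_H,e_1,\dots,e_H$ are independent. Let $\bar d_{\pi_b}$ be
the law of $(x_h,a_h,z_h,x_{h+1})$ at a uniformly random stage $h$.

For $(x,a,z,x')\sim\bar d_{\pi_b}$, put $e=x'-F^*(x,a)$. The pair $(e_h,z_h)$
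has the same product law at every stage, so $(e,z)$ has that law too. Hence
\begin{equation}\label{eq:moment}
\E[e\mid z]=0,\qquad \E\|e\|_2^2=d_x\sigma^2 .
\end{equation}

\section{IV-Aided Value Iteration}

\subsection{A Primal-Dual Estimand}
Fix features $\phi=\phi(x,a)\in\R^{d_\phi}$ and $\psi=\psi(z)\in\R^{d_\psi}$.
With expectations under $\bar d_{\pi_b}$, let
\[
A=\E[\psi\phi^\top],\qquad B=\E[\psi\psi^\top],\qquad C=\E[x'\psi^\top].
\]
IVVI fits $F^*$ by $W\phi$, where $W\in\R^{d_x\times d_\phi}$ and
$K\in\R^{d_x\times d_\psi}$ solve
\begin{equation}\label{eq:saddle}
\min_W\max_K\ \la WA^\top-C,K\ra-\tfrac12\la KB,K\ra .
\end{equation}
If $B$ is invertible, the inner maximum is attained at
$K^*(W)=(WA^\top-C)B^{-1}$.

\subsection{Algorithm}

\begin{assumption}[Observation data]\label{as:data}
The samples $(x_t,a_t,z_t,x_t')$, $0\le t<T$, are independent with law
$\bar d_{\pi_b}$.
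\end{assumption}

\noindent\textbf{Phase 1.}
Start from fixed matrices $W_0,K_0$. With $\phi_t=\phi(x_t,a_t)$ and
$\psi_t=\psi(z_t)$, run stochastic descent-ascent on~\eqref{eq:saddle}:
\begin{equation}\label{eq:update}
W_{t+1}=W_t-\eta_t^\theta K_t\psi_t\phi_t^\top,\qquad
K_{t+1}=K_t+\eta_t^\omega(W_t\phi_t-x_t'-K_t\psi_t)\psi_t^\top .
\end{equation}

\noindent\textbf{Phase 2.}
The \emph{fitted model} is~\eqref{eq:model} with $W_T\phi$ in place of $F^*$.
Set $\hat V_{H+1}=0$ and, for $h=H,\dots,1$,
\begin{gather*}
\hat Q_h(x,a)=r_h(x,a)+
\E_{x'\sim\mathcal N(W_T\phi(x,a),\sigma^2I)}\big[\hat V_{h+1}(x')\big],\\
\hat\pi_h(x)\in\argmax_a\hat Q_h(x,a),\qquad \hat V_h(x)=\max_a\hat Q_h(x,a).
\end{gather*}
The output is $\hat\pi$. The algorithm presupposes that the maximizers exist and
are chosen measurably.

\begin{remark}[Sign of the dual step]
Equation~\eqref{eq:update} is the recursion that \citet[Appendix~C.4]{liao2024}
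analyze row by row. Their pseudocode shows the dual increment with the opposite
sign. This is a misprint, since the theorem fails with that sign. Indeed, for
$d_x=1$, $\phi=\psi=1$ and $F^*=0$, the means of the iterates would satisfy
$w_{t+1}=w_t-\eta_t^\theta k_t$ and $k_{t+1}=k_t+\eta_t^\omega(k_t-w_t)$.
Starting at $(1,0)$, they keep $w_t\ge1$ and $k_t\le0$ forever.
\end{remark}

\section{Theory}

\begin{assumption}[Bounded feature maps]\label{as:bounded}
Everywhere, $\|\phi\|_2\le1$ and $\|\psi\|_2\le1$.
\end{assumption}

\begin{assumption}[Nondegenerate feature maps]\label{as:rank}
The matrix $A$ has rank $d_\phi$, and $\muB=\sigma_{\min}(B)$ is positive.
\end{assumption}

\noindent\textbf{Instrument strength.}
The strength $\muIV$ is the minimum, over unit vectors $\theta$, of the squared
$L^2$ norm of the projection of $\E[\theta\cdot\phi\mid z]$ onto the span of
$\psi$. By the normal equations this projection is $\psi^\top B^{-1}A\theta$, so
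\[
\muIV=\sigma_{\min}(A^\top B^{-1}A)>0 .
\]

\subsection{Parametric Case}

\begin{assumption}[Linear representation]\label{as:linear}
There is a matrix $W^*$ with $F^*=W^*\phi$.
\end{assumption}

\citet{liao2024} also assume realizability: $\E[\theta\cdot\phi\mid z]$ lies in
the span of $\psi$ for every $\theta$. We do not need it.

\begin{theorem}[General stepsize ratio]\label{thm:main}
Under Assumptions~\ref{as:data}--\ref{as:linear}, run IVVI with
$\eta_t^\theta=\beta/(\gamma+t)$ and $\eta_t^\omega=\alpha\eta_t^\theta$, where
\[
\alpha\ge2\muB^{-1},\qquad\beta=4\muIV^{-1},\qquad\gamma\ge56\,\alpha\muIV^{-2}.
\]
Let $P_0=\|W_0-W^*\|_F^2+\alpha^{-1}\|K_0-K^*(W_0)\|_F^2$ and
$\bar\nu=\max\{\gamma P_0,\ 112\,\alpha\muIV^{-2}d_x\sigma^2\}$. For every
$T\ge0$,
\begin{align*}
\text{\upshape(i)}\quad&\E\|W_T-W^*\|_F^2\le\frac{\bar\nu}{\gamma+T},\\
\text{\upshape(ii)}\quad&\E\|V_1^*-V_1^{\hat\pi}\|_\infty\le
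H\min\Big\{\sqrt H\,\sigma^{-1}\sqrt{\frac{\bar\nu}{\gamma+T}},\,1\Big\}.
\end{align*}
\end{theorem}

The main theorem of \citet[Section~4.1]{liao2024} asserts the next statement for
some positive absolute constants $c_1,\dots,c_4$.

\begin{corollary}[The theorem of Liao et al.]\label{cor:liao}
Let $(c_1,c_2,c_3,c_4)=(2,4,112,224)$. Under
Assumptions~\ref{as:data}--\ref{as:linear}, run IVVI with
$\eta_t^\theta=\beta/(\gamma+t)$ and $\eta_t^\omega=\alpha\eta_t^\theta$, where
\[
\alpha=c_1\muIV^{-1}\muB^{-1.5},\qquad\beta=c_2\muIV^{-1},\qquad
\gamma=c_3\muIV^{-4}\muB^{-3.5}.
\]
Let $\tilde P_0=\|W_0-W^*\|_F^2+\sqrt{\muB}\,\|K_0-K^*(W_0)\|_F^2$ and
$\nu=\max\{\gamma\tilde P_0,\ c_4\muIV^{-4}\muB^{-2.5}d_x\sigma^2\}$. Then
\[
\E\|W_T-W^*\|_F^2\le\frac{\nu}{\gamma+T},\qquad
\E\|V_1^*-V_1^{\hat\pi}\|_\infty\le
H\min\Big\{2H\sigma^{-1}\sqrt{\frac{\nu}{\gamma+T}},\,1\Big\}.
\]
\end{corollary}

Appendix~\ref{app:sketch} explains the idea, and Appendix~\ref{app:proofs}
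proves both statements.

\begin{remark}[Dependence on IV strength and horizon]\label{rm:rate}
Take $\alpha$ and $\gamma$ as small as Theorem~\ref{thm:main} allows. The
expected loss is then at most $\epsilon$ after
\[
O\big(\muIV^{-2}\muB^{-1}H^3\,(d_x+P_0/\sigma^2)\,\epsilon^{-2}\big)
\]
samples. In Corollary~\ref{cor:liao}, the noise term alone calls for order
$\muIV^{-4}\muB^{-2.5}H^4d_x\epsilon^{-2}$ samples.
\end{remark}

\begin{remark}[Comparison with the original proof]
For estimation, \citet{liao2024} use three auxiliary sequences, a contraction
lemma for gradient descent, and four further lemmas: on the gradient variance,
the primal increment, primal descent and dual descent. They then select their
parameters in three stages. Lemma~\ref{lem:descent} replaces all of this. They
identify the saddle point with $W^*$ through their nonparametric theorem,
whereas we need only the one-line identity~\eqref{eq:ident}. Their
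suboptimality decomposition and its two Bellman recursions are replaced
by~\eqref{eq:value}.
\end{remark}

\section{Conclusion and Discussions}

The guarantee for IVVI follows from one descent inequality and one comparison of
trajectory laws. The estimation bound uses the noise only
through~\eqref{eq:moment}, and the Gaussian form matters only for planning. We
do not claim that the exponents in Remark~\ref{rm:rate} are optimal. The
approximation bound of \citet{liao2024} for misspecified features is a separate
result, which we have not treated.

\appendix

\section{Proof Sketch}\label{app:sketch}

We follow the potential
\[
P_t=\|W_t-W^*\|_F^2+\alpha^{-1}\|K_t-K^*(W_t)\|_F^2 .
\]
To first order, a primal step decreases the first summand in proportion to the
$L^2$ inner product of $K_t\psi$ and $K^*(W_t)\psi$. Polarization writes twice
this product as two squares minus the squared distance between the two
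functions. With the weight $\alpha^{-1}$, the dual step returns exactly twice
that squared distance, whatever the value of $\alpha$. Three positive squares
remain. The only other first-order term comes from the motion of the target
$K^*(W_t)$, and the squares absorb it as soon as $\alpha\ge2/\muB$.

\begin{lemma}[One-step descent]\label{lem:descent}
Under Assumptions~\ref{as:data}--\ref{as:linear}, let $\alpha\ge2/\muB$,
$\eta_t^\theta=\eta$ and $\eta_t^\omega=\alpha\eta$, with
$0<\eta\le\muIV/(14\alpha)$. Write $\E_t$ for the expectation given the first
$t$ samples. Then
\[
\E_tP_{t+1}\le\big(1-\tfrac12\muIV\eta\big)P_t+7\alpha\eta^2d_x\sigma^2 .
\]
\end{lemma}

This is the usual recursion for strongly convex stochastic gradient descent, and
part~(i) follows by induction. For part~(ii), every policy has nearly the same
trajectory law in the true and fitted models. A policy that is optimal in one is
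therefore nearly optimal in the other.

\section{Proofs}\label{app:proofs}

Put $R=A^\top B^{-1}$. Since $x'=W^*\phi+e$ and $\E[e\psi^\top]=0$
by~\eqref{eq:moment}, we have $C=W^*A^\top$. Thus
\begin{equation}\label{eq:ident}
K^*(W)=(W-W^*)R .
\end{equation}
Define $\la K,K'\ra_B=\la KB,K'\ra$, so that $\|K\|_B^2=\E\|K\psi\|_2^2$. For
all $U\in\R^{d_x\times d_\phi}$ and $K\in\R^{d_x\times d_\psi}$, the
Cauchy--Schwarz inequality and $\|\phi\|_2\le1$ give
\begin{equation}\label{eq:adjoint}
\la UR,K\ra_B=\la U,KA\ra=\E[U\phi\cdot K\psi]\le\|U\|_F\|K\|_B .
\end{equation}
Choosing $K=UR$, and then $U=KA$, yields
\begin{equation}\label{eq:upper}
\|UR\|_B\le\|U\|_F,\qquad\|KA\|_F\le\|K\|_B .
\end{equation}
Since $RBR^\top=A^\top B^{-1}A$ and $2/\alpha\le\muB$, we also have
\begin{equation}\label{eq:lower}
\muIV\|U\|_F^2\le\|UR\|_B^2,\qquad\tfrac2\alpha\|K\|_F^2\le\|K\|_B^2 .
\end{equation}
The left-hand inequalities in~\eqref{eq:upper} and~\eqref{eq:lower} show that
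$\muIV\le1$. Also $\muB\le\E\|\psi\|_2^2\le1$, so $\alpha\ge2$.

\subsection{Proof of Lemma~\ref{lem:descent}}

\begin{proof}
Write $U=W_t-W^*$, $K=K_t$ and $Y=K-UR$. By~\eqref{eq:ident},
$P_t=\|U\|_F^2+\alpha^{-1}\|Y\|_F^2$. Let $\phi,\psi,e$ belong to the fresh
sample, and put
\[
G=K\psi\phi^\top,\qquad J=(U\phi-K\psi-e)\psi^\top .
\]
Then $\E_tG=KA$ and $\E_tJ=UA^\top-KB=-YB$. The update~\eqref{eq:update} sends
$U$ to $U-\eta G$ and $K$ to $K+\alpha\eta J$, hence $Y$ to
$Y+\eta(\alpha J+GR)$. Expanding the squares gives
$\E_tP_{t+1}=P_t-\eta\,\mathrm I+\eta^2\,\mathrm{II}$, where
\[
\mathrm I=2\la U,KA\ra+2\|Y\|_B^2-\tfrac2\alpha\la Y,KAR\ra,\qquad
\mathrm{II}=\E_t\big[\|G\|_F^2+\tfrac1\alpha\|\alpha J+GR\|_F^2\big].
\]

\smallskip\noindent\textbf{Step 1. The linear term.}
By~\eqref{eq:adjoint} and polarization,
$2\la U,KA\ra=\|UR\|_B^2+\|K\|_B^2-\|Y\|_B^2$. Therefore
\begin{equation}\label{eq:squares}
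\mathrm I=\|UR\|_B^2+\|K\|_B^2+\|Y\|_B^2-\tfrac2\alpha\la Y,KAR\ra .
\end{equation}
Cauchy--Schwarz and~\eqref{eq:lower}, followed by both parts
of~\eqref{eq:upper}, give
\[
\tfrac2\alpha\la Y,KAR\ra\le\|Y\|_B\|KAR\|_B\le\|Y\|_B\|K\|_B
\le\tfrac12\|Y\|_B^2+\tfrac12\|K\|_B^2 .
\]
Using~\eqref{eq:lower} again, and $\muIV\le1$, we obtain
\[
\mathrm I\ge\|UR\|_B^2+\tfrac12\|Y\|_B^2+\tfrac12\|K\|_B^2
\ge\muIV P_t+\tfrac12\|K\|_B^2 .
\]

\smallskip\noindent\textbf{Step 2. The quadratic term.}
By~\eqref{eq:lower} and~\eqref{eq:upper},
$\tfrac2\alpha\|GR\|_F^2\le\|G\|_F^2$. The bounds on the features
and~\eqref{eq:moment} give $\E_t\|G\|_F^2\le\|K\|_B^2$ and
$\E_t\|J\|_F^2\le3(\|U\|_F^2+\|K\|_B^2+d_x\sigma^2)$. As $2+6\alpha\le7\alpha$,
\[
\mathrm{II}\le2\,\E_t\|G\|_F^2+2\alpha\,\E_t\|J\|_F^2
\le7\alpha\big(P_t+\|K\|_B^2+d_x\sigma^2\big).
\]
The two steps together show that
\[
\E_tP_{t+1}\le P_t-\eta(\muIV-7\alpha\eta)P_t
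-\eta\big(\tfrac12-7\alpha\eta\big)\|K\|_B^2+7\alpha\eta^2d_x\sigma^2 .
\]
The lemma follows because $7\alpha\eta\le\muIV/2\le1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (i)}

\begin{proof}
We show by induction that $\E P_t\le\bar\nu/(\gamma+t)$. This holds at $t=0$ by
the definition of $\bar\nu$. Suppose it holds at $t$, and let $n=\gamma+t>2$.
The stepsize $\eta=4/(\muIV n)$ is at most $\muIV/(14\alpha)$ by the condition
on $\gamma$, and $7\alpha\eta^2d_x\sigma^2\le\bar\nu/n^2$. By
Lemma~\ref{lem:descent},
\[
\E P_{t+1}\le\Big(1-\frac2n\Big)\frac{\bar\nu}{n}+\frac{\bar\nu}{n^2}
=\frac{(n-1)\bar\nu}{n^2}\le\frac{\bar\nu}{n+1}.
\]
Finally, $\|W_T-W^*\|_F^2\le P_T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (ii)}

\begin{proof}
Fix the data and put $\delta=\|W_T-W^*\|_F/\sigma$. For a policy $\pi$ and an
initial state $x$, consider the laws of the trajectory in the true and the
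fitted model. Their action kernels coincide. Their transition kernels are
Gaussians with covariance $\sigma^2I$ whose means are at most $\sigma\delta$
apart. By Lemma~\ref{lem:kl}(a,b), the divergence between the two laws is at
most $H\delta^2/2$. Let $\hat V_h^\pi$ denote the value of $\pi$ from stage $h$
in the fitted model. The total reward lies in $[0,H]$, so Lemma~\ref{lem:kl}(c)
gives
\begin{equation}\label{eq:value}
|V_1^\pi(x)-\hat V_1^\pi(x)|\le\tfrac12H^{3/2}\delta .
\end{equation}
Since $\hat\pi_h$ maximizes $\hat Q_h$, backward induction on $h$ gives
$\hat V_h^{\pi^*}\le\hat V_h=\hat V_h^{\hat\pi}$. Applying~\eqref{eq:value} to
$\pi^*$ and to $\hat\pi$, we conclude that
$\|V_1^*-V_1^{\hat\pi}\|_\infty\le H^{3/2}\delta$. The loss is also at most $H$.
Now take expectations, and use $\E\delta\le(\E\delta^2)^{1/2}$ and part~(i).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:liao}}

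\begin{proof}
Recall that $\muIV,\muB\le1$. For $\alpha=2\muIV^{-1}\muB^{-1.5}$ we have
$\alpha\ge2/\muB$ and $56\alpha\muIV^{-2}=112\muIV^{-3}\muB^{-1.5}\le\gamma$, so
Theorem~\ref{thm:main} applies. Moreover $\alpha^{-1}\le\sqrt{\muB}$ and
$112\alpha\muIV^{-2}\le224\muIV^{-4}\muB^{-2.5}$. Hence $P_0\le\tilde P_0$ and
$\bar\nu\le\nu$. Both bounds follow, since $\sqrt H\le2H$.
\end{proof}

\section{Supporting Lemmas}

We quote three textbook facts \citep[Chapters~2 and~7]{polyanskiy2025}. They are
used only for~\eqref{eq:value}.

\begin{lemma}[Standard properties of $\KL$]\label{lem:kl}
\leavevmode
\begin{enumerate}
\item[(a)] $\KL\big(\mathcal N(m,\sigma^2I)\,\|\,\mathcal N(m',\sigma^2I)\big)
=\|m-m'\|_2^2/(2\sigma^2)$.
\item[(b)] (Chain rule.) Let $Q$ and $Q'$ be laws of $(y_1,\dots,y_k)$ on a
product of standard Borel spaces, generated by kernels $q_j$ and $q_j'$. Then
\[
\KL(Q\,\|\,Q')=\sum_{j=1}^k
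\E_Q\,\KL\big(q_j(\cdot\mid y_{<j})\,\|\,q_j'(\cdot\mid y_{<j})\big).
\]
\item[(c)] (Pinsker's inequality.) For probability measures $Q,Q'$ and a
measurable function $g$ with values in $[0,H]$,
$|\E_Qg-\E_{Q'}g|\le H\sqrt{\KL(Q\,\|\,Q')/2}$.
\end{enumerate}
\end{lemma}

\end{document}
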